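# Non-Randomized Policies with Two Discount Factors: Fractal Value Functions and the Rate of Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies finite Markov decision processes with one constraint and non-randomized policies, when the objective and the constraint have different discount factors $\beta$ and $\beta_d$. For ergodic models with conflicting criteria, the regularity of the optimal cost in the threshold is shown to be governed by the least likely histories. If $\beta>\beta_d$, the optimal cost is a devil's staircase apart from finitely many jumps. If $\beta<\beta_d$, it is a pure jump function. With positive costs, value iteration has error of order $\beta^N$ in the first case, while in the second it is exponentially slower on whole intervals of thresholds and can be arbitrarily slow. Two-sided bounds on dimensions and rates are given, and they coincide under a condition on the transition probabilities. For two subclasses of models, the exact rate at almost every threshold in these intervals is found, together with the dimension of the slower thresholds.

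## 1 Introduction

The subject of this paper is the optimal cost $V(\kappa)$ of a discounted Markov decision process (MDP) under non-randomized policies, as a function of the constraint threshold $\kappa$. Building on the dynamic programming equations of [5], Chen and Feinberg [6] proved that $V$ is non-increasing and right-continuous. They deduced that the finite horizon optimal costs $V_N$ converge to $V$. Their model allows the objective and the constraint to have different discount factors, $\beta$ and $\beta_d$. We ask what kind of function $V$ is in that case, and how fast $V_N$ converges.

Suppose that the model is ergodic and that no policy minimizes both criteria. Apart from finitely many cost pairs, a Pareto optimal policy eventually acts optimally for the criterion with the larger discount factor at all but a bounded number of histories of each length. These exceptional histories are the least likely ones, up to a constant factor (Theorem 1). If their probabilities decay like $p^n$, the relevant exponent is

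$$\alpha(p)=\frac{\log(\beta p)}{\log(\beta_d p)}. \tag{1}$$

In general we bound $p$ between two numbers $\underline p\le\bar p$. These are equal, for example, if transitions do not depend on actions, or if all transition distributions have the same smallest positive entry. When they are equal and the costs are positive, the results are as follows.

- If $\beta>\beta_d$, then $V$ has finitely many jumps and is locally constant outside a set of Hausdorff dimension exactly $\alpha(p)<1$. At every threshold, $V-V_N$ is of order $\beta^N$.
- If $\beta<\beta_d$, then $V$ is a pure jump function whose range has dimension exactly $1/\alpha(p)$. At almost every threshold in the intervals where $V$ strictly decreases, $\liminf(V-V_N)^{1/N}=\beta_d^{\alpha(p)}$. This number lies strictly between the two discount factors.

We prove that this lower limit is a limit only for two subclasses (Theorem 6). Equal discount factors are not treated.

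For randomized policies, convergence of finite horizon values was proved in [1]. The optimal cost is then convex, so none of this behavior occurs. Feinberg and Shwartz [8] showed that with several discount factors there are optimal randomized policies that are eventually stationary. The principle that the larger discount factor eventually prevails is theirs. Work on non-randomized policies has mainly concerned decision problems [3,4] and approximation algorithms [14]. For a one-state model with two actions, the performance set is an affine image of a self-affine set studied in [10]. We know of no earlier dimension formula or sharp convergence rate for the model of [6].

Our exchange argument is of the kind used for knapsack problems [9]. The proof of Theorem 6 follows Jaffard's approach to jump functions [12] and uses theorems from [2,11,13].

## 2 Model Description and Assumptions

Let $(S,A,q,A(\cdot))$ be a finite MDP with cost functions $c$ and $d$, and let $\beta\ne\beta_d$ belong to $(0,1)$. Policies are non-randomized and may depend on the whole history. For a policy $g$, put

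$$J^g(x)=E^g_x\sum_{n\ge0}\beta^nc(x_n,u_n),\qquad H^g(x)=E^g_x\sum_{n\ge0}\beta_d^nd(x_n,u_n).$$

Let $U(x)=\min_gJ^g(x)$ and $W(x)=\min_gH^g(x)$. The initial state is fixed and usually omitted. For $\kappa\ge W$, define

$$V(\kappa)=\min\{J^g: H^g\le\kappa\},$$

and define $V_N(\kappa)$ in the same way with both sums restricted to $n<N$. The minima exist by compactness. The function $V$ is non-increasing and right-continuous [6, Lemma 4].

A policy is *efficient* if no policy improves one criterion without worsening the other. Every threshold has an efficient optimal policy.

A *history* will mean one that has positive probability under the policy being considered. Its number of transitions is $|h|$ and its probability is $P(h)$. Let $m_n$ be the smallest probability of a history of length $n$, and let $q_0$ be the smallest positive transition probability.

Put $\bar d(x,u)=d(x,u)+\beta_d\sum_yq(y|x,u)W(y)-W(x)$, and define $\bar c$ likewise from $c,\beta,U$. Both functions are nonnegative, and telescoping gives

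$$H^g-W=\sum_n\beta_d^nE^g\bar d(x_n,u_n),\qquad J^g-U=\sum_n\beta^nE^g\bar c(x_n,u_n). \tag{2}$$

If $h$ ends in $x$ and $g_h$ is the continuation of $g$ after $h$, put
$$\eta(h)=H^{g_h}(x)-W(x),\qquad \zeta(h)=J^{g_h}(x)-U(x).$$
Let $K\ge1$ bound these excesses for all states and policies. Let $\delta\in(0,1]$ be a lower bound for the positive values of $\bar c$ and $\bar d$.

**Assumption 1** There are at least two states, and every stationary policy induces an irreducible aperiodic chain.

**Assumption 2** No policy minimizes both $J$ and $H$.

If Assumption 2 fails, then $V$ is constant.

**Lemma 1** *Let Assumptions 1 and 2 hold, and put $\theta=(1-q_0)^{1/|S|}$. An extension of a history by $j$ steps has conditional probability at most $2\theta^j$, and less than one if $j\ge|S|$. Moreover, $\delta$ can be decreased so that, for all policies and histories,*

$$\eta(h)+\zeta(h)\ge2\delta. \tag{3}$$

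*Proof* Any $|S|$ consecutive transitions contain a simple cycle. By Assumption 1, some transition of this cycle has probability less than one, and hence at most $1-q_0$. Since $q_0\le1/2$, the first claim follows.

By (2) and Assumption 2, there is a state $y$ at which $\bar c+\bar d>0$ for every action. Starting from $\{y\}$, repeatedly add the states at which every action has a successor in the current set. This exhausts $S$, because a nonempty remainder would be closed under some stationary policy. Thus, from every state and under every policy, $y$ is reached within $|S|$ steps with probability at least $q_0^{|S|}$. Now (2) gives (3). ∎

A policy *deviates* at a history if its action there is not optimal for the criterion with the larger discount factor. This means $\bar d>0$ when $\beta<\beta_d$, and $\bar c>0$ when $\beta>\beta_d$.

Let $\underline p$ be the smallest geometric mean of the transition probabilities along a cycle of positive probability, with arbitrary actions. Splitting a history into simple cycles and a simple path gives

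$$m_n\ge q_0^{|S|}\underline p^{\,n}. \tag{4}$$

Let $M_n$ be the largest value of $m_n$ over all initial states and all policies that never deviate. Since $M_{n+l}\le M_nM_l$, the limit $\bar p=\lim M_n^{1/n}$ exists. Under Assumption 1, $0<\underline p\le\bar p\le\theta<1$. If only one stationary policy never deviates, then $\bar p$ is the smallest geometric mean along its cycles.

**Assumption 3** $\underline p=\bar p$. The common value is denoted by $p$.

Given Assumption 1, this holds in each of the following cases:

- $q$ does not depend on the action;
- all distributions $q(\cdot|x,u)$ have the same smallest positive entry;
- only one stationary policy never deviates, and some cycle attaining $\underline p$ uses its actions.

Below, $C$ denotes a positive constant that depends only on the model and may change from line to line. A constant $C'$ may also depend on the parameters in the statement being proved. Hausdorff dimension is written $\dim$; see [7] for its standard properties.

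## 3 Structure of Optimal Policies

In this section $\beta<\beta_d$ and $\gamma=\beta/\beta_d$. Efficiency is symmetric in the two criteria, so the results also apply to $\beta>\beta_d$ with $J$ and $H$ interchanged. For a policy $g$, define

$$r_n=\sum_{|h|=n}P(h)\eta(h),\qquad R_n=\beta_d^nr_n=\sum_{j\ge n}\beta_d^jE^g\bar d(x_j,u_j).$$

Let $g^l$ follow $g$ until the first time $n\ge l$ at which $g$ would deviate, and minimize $H$ from then on.

**Lemma 2** *In every finite MDP, $H^{g^l}=H^g-R_l$ and $J^{g^l}\le J^g+(K/\delta)\gamma^lR_l$.*

*Proof* The equality follows from (2). The histories at which the switch occurs satisfy $\sum P(h)\beta_d^{|h|}\le R_l/\delta$. The switch at $h$ changes $J$ by at most $KP(h)\beta^{|h|}\le K\gamma^lP(h)\beta_d^{|h|}$. ∎

Assumptions 1 and 2 are in force for the rest of this section.

**Lemma 3** *Let $g$ be efficient, let $n\le l$, and let $F$ be a set of histories of length $n$ on which $\zeta\ge\delta$. If $K\beta_d^nP(F)\le R_l$, then*
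$$\beta_d^nP(F)\le(K/\delta^2)\gamma^{l-n}R_l.$$

*Proof* Modify $g^l$ so that it minimizes $J$ after every history in $F$, and call the result $g'$. Then
$$H^{g'}\le H^g-R_l+K\beta_d^nP(F)\le H^g.$$
Compared with $g$, the policy $g'$ saves at least $\delta\beta^nP(F)$ in $J$ on $F$. Outside $F$ it loses at most $(K/\delta)\gamma^lR_l$, by the proof of Lemma 2. Since $g$ is efficient, the saving cannot exceed the loss. ∎

Fix an integer $k$ such that

$$\gamma^k<\beta_d\delta^3/(2K^3). \tag{5}$$

**Lemma 4** *There are $n_1$ and $C$ with the following properties. If $g$ is efficient, $n\ge n_1$, and $r_n\le\delta/2$, then $r_{n+k}\le\delta/2$. Moreover, $r_l\le Cm_l$ for all $l$ beyond a bound that depends only on $n$ and the model.*

*Proof* Put $\sigma=\log\theta/\log q_0\in(0,1)$. We first show that $r_n\le\delta/2$ implies

$$r_{n+k}\le Cr_n^{1-\sigma}m_n^\sigma. \tag{6}$$

Let $t=2r_n/\delta\le1$. If $t\le m_n$, then (6) follows from $r_{n+k}\le\beta_d^{-k}r_n$.

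Suppose that $t>m_n$. Take a least likely history of length $n$, and let $h'$ be its longest initial segment with $P(h')\ge t$. With $j=n-|h'|$, we have $P(h')<t/q_0$ and $m_n\ge tq_0^j$. By Lemma 1, every extension of $h'$ to length $n$ has probability at most
$$w=(2t/q_0)(m_n/t)^\sigma.$$
The histories of length $n$ with $\eta>\delta$ have total probability at most $r_n/\delta=t/2$. By (3), the extensions of $h'$ with $\zeta\ge\delta$ therefore have total probability at least $t/2\ge r_n$.

Put $\tau=R_{n+k}/(K\beta_d^n)\le r_n$. If $w\le\tau/2$, some set $F$ of these extensions satisfies $\tau/2\le P(F)\le\tau$. Lemma 3 with $l=n+k$ then gives $1\le2K^2\gamma^k/\delta^2$, contrary to (5). Hence $\tau<2w$, which proves (6).

Since $m_n\le2\theta^n$, inequality (6) gives $r_{n+k}\le\delta/2$ once $n_1$ is large enough. It can then be iterated. Put $\varphi_l=r_l/m_l$. From $m_{l+k}\ge q_0^km_l$ we obtain, for a suitable constant $C_0$,
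$$\varphi_{l+k}/C_0\le(\varphi_l/C_0)^{1-\sigma},\qquad l=n,\ n+k,\ n+2k,\dots$$
As $\varphi_n\le q_0^{-n}$, this sequence stays below $2C_0$ after a number of steps bounded in terms of $n$. The remaining indices are covered by $\varphi_{l+1}\le\varphi_l/(\beta_dq_0)$. ∎

**Lemma 5** *There are a finite set $Z$ containing $U$ and a constant $C$ with the following property. If $g$ is efficient, $T\ge0$, and $r_l>\delta/2$ for $n_1\le l\le T$, then some policy $g'$ satisfies*
$$J^{g'}\in Z,\qquad0\le J^g-J^{g'}\le C(T+1)\beta^T,\qquad H^{g'}\le H^g+C\beta_d^T.$$

*Proof* Put $\pi^*=\delta\beta_d^k/(2K)$, and choose $n_2\ge n_1$ with $2\theta^{n_2}\le\pi^*/2$. Let $\pi_n$ be the probability that $\bar c(x_n,u_n)>0$. We claim that

$$\pi_n\le C\beta^{T-n},\qquad n\ge n_2. \tag{7}$$

Only the case $n\le T-k$ and $\pi_n>0$ needs proof. By Lemma 1, among the histories counted by $\pi_n$ there is a set $F$ with $\min(\pi_n,\pi^*/2)\le P(F)\le\pi^*$. On this set $\zeta\ge\delta$.

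Let $l$ be the largest integer not exceeding $T$ with $(\delta/2)\beta_d^{l-n}\ge KP(F)$. Then $l\ge n+k$ and $K\beta_d^nP(F)\le R_l\le K\beta_d^l$. Lemma 3 gives
$$P(F)\le(K/\delta)^2\gamma^{l-n}\beta_d^{l-n}.$$
If $l<T$, then $\beta_d^{l-n}<2KP(F)/(\delta\beta_d)$, and the last display contradicts (5). Thus $l=T$. Since $P(F)\ge\pi_n\pi^*/2$, this proves (7).

Let $Z$ consist of the values of $J$ for policies that use only actions with $\bar c=0$ from time $n_2$ on. It is finite by (2). Let $g'$ follow $g$ until the first time $n\ge n_2$ at which $g$ would use an action with $\bar c>0$, and minimize $J$ from then on. Then $J^{g'}\in Z$, and
$$0\le J^g-J^{g'}\le K\sum_{n\ge n_2}\beta^n\pi_n,\qquad H^{g'}-H^g\le K\sum_{n\ge n_2}\beta_d^n\pi_n.$$
Apply (7) for $n\le T$ and $\pi_n\le1$ for $n>T$. ∎

**Theorem 1** *Let $\beta<\beta_d$ and let Assumptions 1 and 2 hold. There is a constant $C$, and for each $\varepsilon>0$ there is $n(\varepsilon)$, such that every efficient policy with $\operatorname{dist}(J^g,Z)\ge\varepsilon$ satisfies*
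$$r_n\le Cm_n,\qquad n\ge n(\varepsilon).$$
*At each such time, the policy deviates at no more than $C/\delta$ histories, each of probability at most $(C/\delta)m_n$.*

*Proof* By Lemma 5, there is $T$, depending on $\varepsilon$ but not on $g$, such that $r_l\le\delta/2$ for some $l\in[n_1,T]$. Lemma 4 gives the inequality. The deviations at time $n$ have total probability at most $r_n/\delta$, and each has probability at least $m_n$. ∎

Deviations change the set of histories, and hence change $m_n$. The next lemma shows that they are too few to raise its exponential rate above $\bar p$.

**Lemma 6** *For $\varepsilon>0$ and $p'\in(\bar p,1)$, the policies in Theorem 1 satisfy $m_n\le C'(p')^n$ for all $n$.*

*Proof* Let the integer $B\ge1$ bound the number of deviations at each time $n\ge n(\varepsilon)$. Choose $L>|S|$ with $M_{L-|S|}\le(p')^L$. Call a history *clean* if there is no deviation at it or at any of its extensions by fewer than $L$ steps.

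A clean history has at least two extensions by $|S|$ steps. It therefore has at least two extensions by $L$ steps with conditional probability at most $(p')^L$.

By Lemma 1, there are at least $2BL$ histories of some length $n_0\ge n(\varepsilon)$ that does not depend on the policy. Among any $2BL$ histories of a common length $n\ge n_0$, at least $BL$ are clean. By induction on $i$, there are $2BL$ histories of length $n_0+iL$ with probability at most $(p')^{iL}$. Since $m_n$ is non-increasing, the lemma follows. ∎

## 4 The Optimal Cost Function

If $\beta<\beta_d$, the exponent $\alpha(p)$ exceeds one and increases with $p$. We shall use the identity

$$\gamma=(\beta_dp)^{\alpha(p)-1}. \tag{8}$$

**Lemma 7** *Consider any finite MDP with $\beta<\beta_d$. For all but countably many $\kappa>W$, there are arbitrarily small $t>0$ such that*
$$V(\kappa-t)-V(\kappa)\le Ct^{\alpha(\underline p)}.$$

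*Proof* Let $g$ be optimal for $\kappa$. If $H^g<\kappa$, the left side vanishes for small $t$. By (2), policies that deviate at only finitely many times give countably many values of $H$. We may therefore suppose that $H^g=\kappa$ and that $g$ deviates at arbitrarily large times $n$.

At such a time, (4) gives $R_n\ge\delta q_0^{|S|}(\beta_d\underline p)^n$. Take $t=R_n$ and apply Lemma 2 and (8). ∎

**Lemma 8** *Let $v$ be non-increasing and eventually constant on a half-line $[w,\infty)$, and let $\alpha>1$. Suppose that for all but countably many $\kappa$ there are arbitrarily small $t>0$ with $v(\kappa-t)-v(\kappa)\le Ct^\alpha$. Then the closure of the range of $v$ has dimension at most $1/\alpha$.*

*Proof* The closure adds only countably many points to the range. Discard also the countably many values taken at exceptional points or on nondegenerate intervals.

The remaining values are covered by nondegenerate intervals $[v(\kappa),v(\kappa-t)]$ of length at most $Ct^\alpha$, with $t$ below any prescribed bound. By Vitali's covering lemma, there is a disjoint subfamily $\{B_i\}$ whose fivefold enlargements still cover these values. The corresponding intervals $[\kappa_i-t_i,\kappa_i]$ are disjoint and lie in a fixed bounded set. Hence
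$$\sum_i(5|B_i|)^{1/\alpha}\le(5C)^{1/\alpha}\sum_it_i$$
is bounded independently of the prescribed bound. ∎

Write $\Delta(\kappa,t)=V(\kappa)-V(\kappa+t)$.

**Lemma 9** *Let $\beta<\beta_d$, let Assumptions 1 and 2 hold, and let $\varepsilon>0$ and $s>\alpha(\bar p)$. If $\operatorname{dist}(V(\kappa),Z)\ge\varepsilon$ and $0<t\le K$, then $\Delta(\kappa,t)\ge t^s/C'$.*

*Proof* Let $g$ be efficient and optimal for $\kappa$, and let $C\ge1$ be the constant of Theorem 1. Increase $n(\varepsilon)$ so that $Cm_n/\delta\le1$ for $n\ge n(\varepsilon)$.

For such $n$, take the longest initial segment of a least likely history of length $n$ whose probability is at least $Cm_n/\delta$. Let $F$ be the set of its extensions to length $n$. Then $P(F)\le Cm_n/(\delta q_0)$, and (3) gives
$$\sum_{h\in F}P(h)\zeta(h)\ge2\delta P(F)-r_n\ge m_n.$$
Minimizing $J$ after the histories in $F$ shows that
$$\Delta(\kappa,C_1w_n)\ge\gamma^nw_n,\qquad\text{where } w_n=\beta_d^nm_n,\quad C_1=KC/(\delta q_0).$$

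Let $n\ge n(\varepsilon)$ be the first index with $C_1w_n\le t$. Since $w_{j+1}\ge\beta_dq_0w_j$ for all $j$, we have $w_n\ge t/C'$. Choose $p'\in(\bar p,1)$ with $\alpha(p')\le s$. Lemma 6 and (8) give $\gamma^nw_n\ge w_n^{\alpha(p')}/C'$, and the claim follows. ∎

When $\beta<\beta_d$ and Assumptions 1 and 2 hold, put
$$\Lambda=\{\kappa\ge W:V(\kappa)\notin Z\}.$$
This is a finite union of bounded intervals, outside which $V$ takes finitely many values. It is also a countable union of compact intervals on each of which $\operatorname{dist}(V,Z)$ is bounded away from zero. Call such compact intervals *regular*.

**Theorem 2** *Let $\beta<\beta_d$. In every finite MDP, $V$ is a pure jump function, and its range has dimension at most $1/\alpha(\underline p)$.*

*Under Assumptions 1 and 2, $\Lambda$ has nonempty interior, $V$ strictly decreases on $\Lambda$, the jumps are dense in $\Lambda$, and the range has dimension at least $1/\alpha(\bar p)$. Under Assumptions 1–3, the dimension is exactly $1/\alpha(p)$.*

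*Proof* The upper bound follows from Lemmas 7 and 8. In particular, the range has Lebesgue measure zero. For $\kappa<\kappa'$, the interval $[V(\kappa'),V(\kappa)]$ is covered by the range and by the gaps corresponding to jumps in $(\kappa,\kappa']$. Thus $V(\kappa)-V(\kappa')$ is the sum of these jumps.

Now let Assumptions 1 and 2 hold. An optimal policy for the threshold $W$ has $\eta=0$, and hence $\zeta\ge2\delta$, at every history. Switching to the minimization of $J$ at a late time shows that $V(W+t)<V(W)$ for every $t>0$. By right-continuity, $W+t\in\Lambda$ for all small $t>0$.

Lemma 9 gives strict decrease on $\Lambda$, so the jumps are dense there. It also shows that, on a nondegenerate regular interval $I$, the inverse of $V$ is Hölder continuous with exponent $1/s$ for every $s>\alpha(\bar p)$. Hence $\dim V(I)\ge1/s$. ∎

**Theorem 3** *Let $\beta>\beta_d$ and let Assumptions 1 and 2 hold. Let $\Gamma$ be the set of thresholds near which $V$ is not constant. Then*
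$$\alpha(\bar p)\le\dim\Gamma\le\alpha(\underline p)<1.$$
*Outside a finite set, $V$ is locally Hölder continuous with every exponent below $\alpha(\bar p)$. If Assumption 3 also holds, then $\dim\Gamma=\alpha(p)$, and no exponent above $\alpha(p)$ is valid on an interval where $V$ is nonconstant.*

*Proof* Put $\tilde V(j)=\min\{H^g:J^g\le j\}$. The preceding results apply to $\tilde V$, with $1/\alpha$ in place of $\alpha$ and with $Z$ a finite set of values of $H$.

The range of $\tilde V$ consists of the values of $H$ for efficient policies. Each of these, except possibly $W$, belongs to $\Gamma$. Conversely, $V$ is constant on every interval that contains none of them. Thus $\Gamma$ differs from this range by a countable set, and Theorem 2 gives the dimension bounds.

Let $\kappa<\kappa'$ lie in a compact interval disjoint from $Z$, and suppose that $j=V(\kappa')<V(\kappa)$. Put $t=(V(\kappa)-j)/2$. Both $\tilde V(j)$ and $\tilde V(j+t)$ lie in $(\kappa,\kappa']$. For $0<s<\alpha(\bar p)$, Lemma 9 gives $\kappa'-\kappa\ge t^{1/s}/C'$, which is the Hölder bound.

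Finally, if $V$ is nonconstant and $s$-Hölder on an interval $I$, then $V(\Gamma\cap I)$ has positive length. This forces $s\le\dim\Gamma$. ∎

## 5 Value Iteration

Throughout this section, **$c$ and $d$ are strictly positive**. Put $e_N(\kappa)=V(\kappa)-V_N(\kappa)$.

**Lemma 10** *There are $a_1,a_2>0$ such that, for all $\kappa\ge W$ and $N\ge1$,*

$$\Delta(\kappa,a_1\beta_d^N)+a_1\beta^N\le e_N(\kappa)\le\Delta(\kappa,a_2\beta_d^N)+a_2\beta^N. \tag{9}$$

*Proof* Choose $a_1,a_2$ so that, under every policy, the terms with $n\ge N$ contribute between $a_1\beta^N$ and $a_2\beta^N$ to $J$, and between $a_1\beta_d^N$ and $a_2\beta_d^N$ to $H$. Then
$$V(\kappa+a_2\beta_d^N)-a_2\beta^N\le V_N(\kappa)\le V(\kappa+a_1\beta_d^N)-a_1\beta^N.$$
The first of these inequalities is (20) in [6]. ∎

**Theorem 4** *Let $\beta>\beta_d$ and let Assumptions 1 and 2 hold. For every $\kappa\ge W$ and all sufficiently large $N$,*
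$$a_1\beta^N\le e_N(\kappa)\le C\beta^N.$$

*Proof* We use Section 3 with the criteria interchanged, so that $r_l$ is the mean of $\zeta$ at time $l$ and $Z$ consists of values of $H$. Put $t=a_2\beta_d^N$. Put $T=N-i$, where the constant $i$ satisfies $\delta\beta_d^{-i}\ge a_2$. Take $N$ so large that $T\ge n_1$ and $(\kappa,\kappa+t]\cap Z=\emptyset$. Let $g$ be efficient and optimal for $\kappa+t$.

Suppose that $r_l\le\delta/2$ for some $l\in[n_1,T]$. By Lemma 4, we may take $T-k<l\le T$. By (3), switching to the minimization of $H$ at time $l$ lowers $H$ by at least $\delta\beta_d^T\ge t$. It raises $J$ by at most $K\beta^{T-k}$.

Otherwise, Lemma 5 gives a policy $g'$ with $H^{g'}\in Z$, $H^{g'}\le\kappa+t$, and $J^{g'}\le J^g+C\beta^T$. By the choice of $N$, $H^{g'}\le\kappa$.

In both cases $\Delta(\kappa,t)\le C\beta^N$, and (9) completes the proof. ∎

**Theorem 5** *Let $\beta<\beta_d$ and let Assumptions 1 and 2 hold.*

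*(i) For every $\kappa\in\Lambda$, $\ \liminf e_N(\kappa)^{1/N}\ge\beta_d^{\alpha(\bar p)}>\beta$.*

*(ii) For almost every $\kappa$, $\ e_N(\kappa)=o(\beta_d^N)$ and $\liminf e_N(\kappa)^{1/N}\le\beta_d^{\alpha(\underline p)}<\beta_d$.*

*(iii) For every sequence $\varepsilon_N\to0$, the thresholds with $e_N(\kappa)>\varepsilon_N$ infinitely often include a residual subset of $\Lambda$.*

*If Assumption 3 also holds, the lower limit equals $\beta_d^{\alpha(p)}$ almost everywhere in $\Lambda$.*

*Proof* Statement (i) follows from Lemma 9 and (9), since $\bar p<1$ and $\beta_d^{\alpha(1)}=\beta$.

A monotone pure jump function has derivative zero almost everywhere, which gives the first part of (ii). For the second part, put $\alpha=\alpha(\underline p)$ and take $C$ from Lemma 7. Let $E_i$ be the set of $\kappa$ such that $\Delta(\kappa,t')>C(2t')^\alpha$ for all rational $t'\in(0,1/i)$.

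If $E_i$ had positive measure, Lemma 7 would apply at one of its density points $\kappa$. For a small enough $t$ given by that lemma, there would be a point $\kappa'\in E_i\cap[\kappa-t,\kappa-2t/3]$. Any rational $t'\in[t/2,2t/3]$ would then satisfy $\Delta(\kappa',t')\le Ct^\alpha\le C(2t')^\alpha$, a contradiction. Thus almost every $\kappa$ satisfies $\Delta(\kappa,t')\le C(2t')^\alpha$ for arbitrarily small $t'$. Apply (9) with the first $N$ for which $a_2\beta_d^N\le t'$.

For (iii), let $V$ have a jump of size $D$ at $\kappa'$. By (9), $e_N\ge D$ at all feasible thresholds in $(\kappa'-a_1\beta_d^N,\kappa')$. The jumps are dense in $\Lambda$. Hence, for each $i$, the set where $e_N>\varepsilon_N$ for some $N\ge i$ contains a dense open subset of $\Lambda$. ∎

To replace the lower limit by a limit, we need a covering bound for the range of $V$. We obtain it for two classes of models, both of which satisfy Assumption 3 when Assumption 1 holds.

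**(a)** For some integer $m$, all transition probabilities are multiples of $1/m$, $\bar p=1/m$, and $m/\beta_d$ is an integer. The function $d$ is rational-valued.

**(b)** The transition probabilities do not depend on the action, and $\beta$ lies outside an exceptional set of Hausdorff dimension zero. This set is defined in the next proof and does not depend on $\beta_d$.

For class (b), we use two known results. Let $D\subset\mathbb R$ be finite. A number $b\in(0,1)$ is *separating* for $D$ if there is $\varepsilon>0$ such that, for infinitely many $n$, the sums $\sum_{j<n}\xi_jb^j$ of distinct words $\xi\in D^n$ differ by at least $\varepsilon^n$.

- The non-separating numbers form a set of dimension zero [11, Theorem 1.8].
- If $b$ is separating and $\mu$ is an ergodic shift-invariant measure on $D^{\mathbb N}$ with entropy $\mathsf h$, then the law of $\sum_j\xi_jb^j$ has dimension $\min\{1,\mathsf h/\log(1/b)\}$ [13, Theorem 1.1].

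**Lemma 11** *Let $\beta<\beta_d$, let Assumptions 1 and 2 hold, and let the model be in class (a) or (b). For every regular interval $I$, the set $V(I)$ can be covered by $\rho^{-1/\alpha(p)-o(1)}$ intervals of length $\rho$ as $\rho\to0$.*

*Proof* Consider efficient policies $g$ with $J^g\in V(I)$.

*Class (a).* The function $\bar d$ is rational-valued. By (2), $H^{g^n}-W$ is an integer multiple of $(\beta_dp)^n/Q$, where $Q$ is a common denominator of its values. Thus $H^{g^n}$ takes at most $C(\beta_dp)^{-n}$ values. For $p'\in(p,1)$ and large $n$, efficiency, Lemma 2, Theorem 1, and Lemma 6 give
$$0\le V(H^{g^n})-J^g\le C'(\beta p')^n.$$
Letting $p'$ decrease to $p$ proves the claim.

*Class (b).* Policies can be regarded as functions of the past states, and the decision rules at different times can be chosen independently. Let $f(x)$ minimize $d(x,\cdot)$ and, subject to this, $c(x,\cdot)$. Define the *digit* of $g$ at time $n$ by
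$$(\xi_n,\xi_n')=p^{-n}E^g\big(d(x_n,u_n)-d(x_n,f(x_n)),\ c(x_n,u_n)-c(x_n,f(x_n))\big).$$
Then $\xi_n\ge0$, and

$$H^g-H^f=\sum_n\xi_n(\beta_dp)^n,\qquad J^g-J^f=\sum_n\xi_n'(\beta p)^n. \tag{10}$$

For an integer $B\ge1$, let $D_n$ be the set of digits obtainable at time $n$ by departing from $f$ with probability at most $Bp^n$. An efficient policy uses no action that has the same $d$ as $f$ and a larger $c$. Also $m_n\le Cp^n$, by irreducibility. By Theorem 1, for a suitable $B$, the policies under consideration have their digits in $D_n$ from a common time on.

We claim that the sets $D_n$ are eventually periodic. The ratio $P(h)/p^{|h|}$ is a product of one factor for a simple path and of factors for simple cycles. The cycle factors are at least one, and all factors come from a finite set. Hence the ratio takes finitely many values not exceeding $B$. Together with (4), this shows that $\bigcup_nD_n$ is finite.

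Every block of $|S|$ transitions contains a simple cycle as a segment. A sufficiently long history with ratio at most $B$ therefore has such a segment with factor one. Immediately after the first of these segments to be completed, insert further copies of it of total length $L=|S|!$. This map is injective, preserves the last state, and multiplies the probability by $p^L$. Thus $D_n\subseteq D_{n+L}$ for large $n$, and the claim follows.

Fix a time $n_0$ beyond which both the periodicity and the restriction on digits hold. For $i\ge n_0$, consider the constrained problem on $\prod_{n\ge0}D_{i+n}$ whose criteria are the two series in (10). Let $v_i$ be its optimal cost function, and let $\Sigma_i$ be the closure of its set of efficient sequences.

Suppose that $\xi_n>0$, and replace all digits from position $n$ on by zero. This lowers the first series by an amount comparable to $(\beta_dp)^n$, and changes the second by at most $C(\beta p)^n$. As in Lemma 7, it follows that $v_i$ satisfies the hypothesis of Lemma 8 with $\alpha=\alpha(p)$.

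A tail of an efficient sequence is efficient, so the shift maps $\Sigma_i$ into $\Sigma_{i+1}$. The second coordinates of the sequences in the finitely many distinct $\Sigma_i$ therefore form a closed shift-invariant set $\Sigma$ over a finite alphabet $D\subset\mathbb R$. By Lemma 8, its image under $\xi'\mapsto\sum_n\xi'_n(\beta p)^n$ has dimension at most $1/\alpha(p)<1$.

We may take for $D$ the set of second coordinates of $\bigcup_nD_n$, which for each $B$ is independent of the discount factors. Define the exceptional set to consist of those $\beta$ for which $\beta p$ is non-separating for $D$ for some $B$. It has dimension zero.

For any other $\beta$, apply [13] to an ergodic measure of maximal entropy on $\Sigma$. The topological entropy of $\Sigma$ is then at most
$$\frac{\log(1/(\beta p))}{\alpha(p)}=\log\frac1{\beta_dp}.$$
So $\Sigma$ has at most $(\beta_dp)^{-n(1+o(1))}$ words of length $n$. The digits of $g$ from time $n_0$ on form a sequence in $\Sigma_{n_0}$, and there are finitely many choices before $n_0$. By (10), $V(I)$ is covered by $(\beta_dp)^{-n(1+o(1))}$ intervals of length $C'(\beta p)^n$. ∎

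The last theorem uses the mass transference principle [2] in the following form. Let $0<\nu<1$, and let $B_j$ be intervals whose radii $\rho_j$ tend to zero. Suppose that almost every point of a nondegenerate interval $I$ lies in infinitely many of the concentric intervals with radii $\rho_j^\nu$. Then the points of $I$ that lie in infinitely many $B_j$ form a set of dimension at least $\nu$.

**Theorem 6** *Let $\beta<\beta_d$, let Assumptions 1 and 2 hold, and let the model be in class (a) or (b). Put $\alpha=\alpha(p)$. Then*
$$\lim_{N\to\infty}e_N(\kappa)^{1/N}=\beta_d^{\alpha}\quad\text{for almost every }\kappa\in\Lambda,$$
*and, for $0<s<\alpha$,*
$$\dim\Big\{\kappa\in\Lambda:\ \limsup_{N\to\infty}e_N(\kappa)^{1/N}\ge\beta_d^{\,s}\Big\}=\frac s\alpha.$$

*Proof* It suffices to work on a nondegenerate regular interval $I$.

*Upper bound.* Let $s<s'<\alpha$ and $t=a_2\beta_d^N$. By Lemma 11, $V(I)$ is covered by $t^{-s'/\alpha-o(1)}$ intervals of length $t^{s'}$. Their preimages are intervals covering $I$. If $\kappa\in I$ and $\Delta(\kappa,t)>t^{s'}$, then $[\kappa,\kappa+t]$ contains an endpoint of one of these preimages. Such thresholds are thus covered by $t^{-s'/\alpha-o(1)}$ intervals of length $t$.

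Those for which this happens for infinitely many $N$ form a set of dimension at most $s'/\alpha$. By (9) and $\beta<\beta_d^{s'}$, all other thresholds in $I$ satisfy $\limsup e_N^{1/N}\le\beta_d^{s'}$. Letting $s'$ decrease to $s$ gives the upper bound on the dimension. Letting $s'$ increase to $\alpha$ and using Theorem 5(i) gives the almost everywhere limit.

*Lower bound.* Let $\rho=2^{-i}$, and call a jump in $I$ *large* if it exceeds $\rho$. The gaps corresponding to the other jumps are disjoint and lie within $\rho$ of $V(I)$. By Lemma 11, their total length is at most $\rho^{1-1/\alpha-o(1)}$.

Fix $0<\omega'<\omega<1/\alpha$. Divide $I$, without its left endpoint, into intervals closed on the right with lengths between $\rho^\omega/2$ and $\rho^\omega$. By Lemma 9 and Theorem 2, the jumps in each of them sum to at least $\rho^{\omega\alpha+o(1)}$. The intervals with no large jump therefore have total length at most
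$$\rho^{\,1-1/\alpha-\omega\alpha+\omega-o(1)}=\rho^{(\alpha-1)(1/\alpha-\omega)-o(1)}.$$
This is summable in $i$. Hence almost every point of $I$ is within $\rho^\omega$ of a large jump for all large $i$.

To each $i$ and each large jump point $\kappa'$, attach the interval $(\kappa'-2\rho^{1/s},\kappa')$. Raising its radius to the power $s\omega'$ gives $\rho^{\omega'}$, which exceeds $\rho^\omega+\rho^{1/s}$ for large $i$. By mass transference, the points of $I$ lying in infinitely many attached intervals form a set of dimension at least $s\omega'$.

At each such point, $\Delta(\kappa,2\rho^{1/s})>\rho$ for arbitrarily small $\rho$. By (9), $\limsup e_N^{1/N}\ge\beta_d^s$. Let $\omega'$ increase to $1/\alpha$. ∎

*Remark 1* We have not determined the exponents when $\underline p<\bar p$. We also do not know whether Theorem 6 holds under Assumptions 1–3 alone. Its proof uses the classes (a) and (b) only through Lemma 11.

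## 6 Example

Consider a machine that is either working (state 1) or degraded (state 2). If left alone, it keeps its state with probability $3/4$. In state 2 it may instead be repaired, after which it works with probability $3/4$. Let $c$ equal 1 in state 1 and 2 in state 2. Let $d$ equal 2 for a repair and 1 otherwise.

Minimizing $H$ requires never repairing, and minimizing $J$ requires always repairing in state 2. Thus Assumptions 1–3 hold, with $p=1/4$.

Take $\beta=0.7$ and $\beta_d=0.8$, the discount factors used in [6]. The model is in class (a) with $m=4$, and
$$\alpha=\frac{\log0.175}{\log0.2}\approx1.083.$$
The optimal cost is a pure jump function whose range has dimension $1/\alpha\approx0.923$. At almost every threshold in $\Lambda$, the error of value iteration has exponential rate $0.8^\alpha\approx0.785$. Nevertheless, convergence is arbitrarily slow at suitable thresholds in every subinterval of $\Lambda$.

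If the two discount factors are interchanged, the optimal cost becomes continuous apart from finitely many jumps. It then varies only on a set of dimension approximately $0.923$, and the error is of order $0.8^N$ at every threshold.

The maintenance model in [6, Section 5] does not satisfy Assumption 1, because an unrepaired machine stays broken. The first part of Theorem 2 still applies, with $\underline p=0.1$. The optimal cost functions plotted in Figures 1 and 2 of that paper are therefore pure jump functions, and their ranges have dimension at most $\log0.08/\log0.07\approx0.950$.

## References

1. Altman E, Shwartz A (1991) Sensitivity of constrained Markov decision processes. Ann Oper Res 32:1–22
2. Beresnevich V, Velani S (2006) A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures. Ann Math 164:971–992
3. Boker U, Henzinger TA, Otop J (2015) The target discounted-sum problem. Proc LICS 2015, 750–761
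4. Chatterjee K, Forejt V, Wojtczak D (2013) Multi-objective discounted reward verification in graphs and MDPs. Proc LPAR 2013, LNCS 8312, 228–242
5. Chen RC, Blankenship GL (2004) Dynamic programming equations for discounted constrained stochastic control. IEEE Trans Automat Control 49:699–709
6. Chen RC, Feinberg EA (2007) Non-randomized policies for constrained Markov decision processes. Math Methods Oper Res 66:165–179
7. Falconer K (2014) Fractal Geometry, 3rd edn. Wiley, Chichester
8. Feinberg EA, Shwartz A (1995) Constrained Markov decision models with weighted discounted rewards. Math Oper Res 20:302–320
9. Gilmore PC, Gomory RE (1966) The theory and computation of knapsack functions. Oper Res 14:1045–1074
10. Hare KG, Sidorov N (2017) On a family of self-affine sets: topology, uniqueness, simultaneous expansions. Ergodic Theory Dynam Systems 37:193–227
11. Hochman M (2014) On self-similar sets with overlaps and inverse theorems for entropy. Ann Math 180:773–822
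12. Jaffard S (1999) The multifractal nature of Lévy processes. Probab Theory Related Fields 114:207–227
13. Jordan T, Rapaport A (2021) Dimension of ergodic measures projected onto self-similar sets with overlaps. Proc London Math Soc 122:191–206
14. McMahan J (2024) Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183
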